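# THE CURSE OF DIMENSIONALITY FOR OPTIMAL GAUSSIAN MIXTURES IN RARE-EVENT SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a $d$-dimensional Gaussian orthant probability with rarity parameter $\gamma$, exponential tilting has relative second moment of order $\gamma^{d/2}$. We determine how much of this loss remains after optimizing over all mixtures of $k$ Gaussians, with arbitrary weights, means and covariances. Let $\gamma\to\infty$ with $k\ge\log\gamma$ and $\log k=o(d)$, and put $\tau=\gamma\log k/d$. For i.i.d. coordinates, the optimum is $\big((1+o(1))\frac{\pi\gamma}{4}e^{-\psi(\tau)}\big)^{d/2}$ for an explicit function $\psi$. Thus $\exp(o(d/\gamma))$ components gain only a factor $e^{o(d)}$ over a single Gaussian. If also $\tau\to\infty$, the optimum is $((c_*+o(1))d/\log k)^{d/2}$, with the same constant $c_*\approx0.0203$ for every well-conditioned orthant problem whose constraints are all active. The lower bound is nonasymptotic and also covers state-dependent Gaussian sampling. For i.i.d. coordinates, fixed $\gamma$ and $\log k=o(d)$, we find the exact exponential growth rate in $d$.

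## 1 INTRODUCTION

Risk analysis often calls for probabilities that are too small to estimate by crude Monte Carlo. Importance sampling (IS) draws from a proposal under which the event is common and corrects the output by a likelihood ratio (Juneja and Shahabuddin 2006). Its cost is usually measured by the relative second moment, which is one plus the squared relative error.

For Gaussian inputs, the standard proposals are Gaussians and their mixtures. Exponential tilting moves the mean to a dominating point, and several dominating points lead to a mixture (Sadowsky and Bucklew 1990; Bai et al. 2022). Cross-entropy methods also fit the covariances (Geyer et al. 2019). Bai, Dieker, and Lam (2023) showed that tilting suffers from a curse of dimensionality even on an orthant. In their standard example, with i.i.d. coordinates, the relative second moment is about $(\pi\gamma/2)^{d/2}$. They asked for estimators that balance dimension against rarity.

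Several related results are known. Ridgway (2016) proves exponential variance growth in the dimension for the GHK sampler in an autoregressive example. Li et al. (2026) find the sharp variance of tilting for smooth boundaries in fixed dimension. These results, like that of Bai, Dieker, and Lam, concern specified proposals. Non-Gaussian proposals built from the local geometry can have bounded relative error in fixed dimension (Nagaraj et al. 2016; Botev 2017). Within the Gaussian family, half the nominal variance is the classical threshold for a finite second moment (Owen 2013). Lorek et al. (2026) extend this sufficient condition to mixtures, and Beh and Morio (2026) report numerical gains from mixing a wide and a narrow component. Ma et al. (2024) prove approximation lower bounds for location mixtures and for scale mixtures, and note the difficulty of allowing both to vary. We know of no earlier sharp bound on what the best Gaussian mixture can achieve for a high-dimensional orthant.

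In this paper we give such a bound. Theorem 1 is an explicit lower bound for all mixtures of $k\le e^d$ Gaussians on a well-conditioned orthant problem with all constraints active. It remains valid if each component chooses the mean and variance of each coordinate from the coordinates already drawn. Theorem 2 matches it up to $e^{o(d)}$ when $\gamma\to\infty$, $k\ge\log\gamma$ and $\log k=o(d)$, provided that either the precision matrix satisfies a one-sided condition or $\log k\gg d/\gamma$. In the standard example, this locates a transition at $\log k\asymp d/\gamma$ and gives its entire profile. Below the transition, the base $\pi\gamma/2$ can be improved to $\pi\gamma/4$ and no further. Theorem 3 gives the optimal base for the same example when $\gamma$ is fixed and $\log k=o(d)$.

Theorems 1 and 2 both rest on the representation of the Laplace density as a normal scale mixture (Andrews and Mallows 1974). Pairing a dual bound with a random code follows rate-distortion theory (Berger 1971). The use of stable weights to detect an $\ell_1$ norm is familiar from sketching (Indyk 2006), and defensive mixtures are due to Hesterberg (1995).

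Section 2 sets up the problem, Section 3 proves the results, and Section 4 discusses their scope.

## 2 BACKGROUND

### 2.1 The Orthant Problem

Let $X_\gamma\sim N(\gamma\lambda,\gamma\Sigma)$ in $\mathbb R^d$ and $p=P(X_\gamma/\gamma\ge a)$. Put $s=\Sigma^{-1}(a-\lambda)$ and $S=\mathrm{diag}(s)$. The following assumption is in force throughout.

**Assumption 1** All $s_i$ are positive, and the eigenvalues of $B=S^{-1}\Sigma^{-1}S^{-1}$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge1$.

Positivity of $s$ means that the corner $a$ is the dominating point and that every constraint is strictly active there. The *standard example* is $\lambda=0$, $\Sigma=I$, $a=\mathbf 1$, for which $B=I$. Up to rescaling $\gamma$, it is Example 1 of Bai, Dieker, and Lam (2023).

We work with the overshoot $S(X_\gamma-\gamma a)$, whose density is proportional to $\exp\{-\mathbf 1^\top x-x^\top Bx/(2\gamma)\}$. The rare set becomes $\mathbb R_+^d$. For $x\ge0$, write $|x|=\sum_i x_i$ and
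$$w(x)=\exp\{-2|x|-x^\top Bx/\gamma\}.$$
If $Z$ is the IS estimator with proposal density $q$ in these coordinates, then
$$R(q):=\frac{\tilde E(Z^2)}{p^2}=\frac{J(q)}{z^2},\qquad J(q)=\int_{x\ge0}\frac{w(x)}{q(x)}\,dx,\qquad z=\int_{x\ge0}\sqrt{w(x)}\,dx.$$
Jensen's inequality under the density $e^{-|x|}$ gives $e^{-\kappa d/\gamma}\le z\le1$. Hence
$$J(q)\le R(q)\le e^{2\kappa d/\gamma}J(q).\tag{1}$$
Exponential tilting is the choice $q=N(0,\gamma B^{-1})$. By Theorem 1 of Bai, Dieker, and Lam (2023), it has $R(q)^{2/d}\sim\frac{\pi\gamma}{2}(\det B)^{-1/d}$ as $\gamma\to\infty$. Halving its covariance cancels the quadratic term in $w/q$ and gives
$$J\big(N(0,\gamma B^{-1}/2)\big)^{2/d}=\frac{\pi\gamma}{4}(\det B)^{-1/d}.\tag{2}$$

### 2.2 Mixtures and State-Dependent Samplers

Let $R_k$ be the infimum of $R(q)$ over mixtures of at most $k$ nondegenerate Gaussian densities. The weights, means and covariances may depend on all the problem parameters.

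Call a density *sequentially Gaussian* if, in some fixed order of the coordinates, each coordinate is conditionally normal given its predecessors. The conditional means and positive variances may be arbitrary measurable functions. This class contains all Gaussian densities and is closed under translation. Let $R_k^{\rm seq}\le R_k$ be the infimum over mixtures of at most $k$ such densities, each with its own order.

Let $q$ be such a mixture, with components $g_j$. For any $\varepsilon>0$ and any $\sigma$-finite measure $\nu$ on $\mathbb R$,
$$\int q^\varepsilon\,d\nu^{\otimes d}\le k\Big(\sup_g\int g^\varepsilon\,d\nu\Big)^d,\tag{3}$$
where the supremum is over univariate normal densities. To see this, use $q^\varepsilon\le\sum_j g_j^\varepsilon$ and integrate out the coordinates of each $g_j$ from last to first.

### 2.3 A Stable Law and the Benchmark

Let $\xi$ be standard normal, with distribution function $\Phi$ and tail $\bar\Phi$. The variable $\xi^{-2}$ has the Lévy distribution, whose Laplace transform is
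$$E\exp\{-t^2/(2\xi^2)\}=e^{-t},\qquad t\ge0.\tag{4}$$
Consequently, for independent copies $\xi_l$ and any $y\ge0$,
$$\sum_l y_l^2/\xi_l^2\quad\text{has the same law as}\quad|y|^2/\xi^2.\tag{5}$$

Put $b_i=B_{ii}$, $\beta=(\log k)/d$ and $\tau=\gamma\beta$. Our benchmark for $R_k^{2/d}$ is
$$\Lambda=\frac\pi4\sup_{u>0}\exp\Big\{-u-\frac1d\sum_{i=1}^dE\log\Big(\frac{b_i}{\gamma}+\frac{4\beta}{u\xi^2}\Big)\Big\}.\tag{6}$$
In the standard example, $\Lambda=\frac{\pi\gamma}{4}e^{-\psi(\tau)}$, where
$$\psi(\tau)=\inf_{u>0}\Big\{u+E\log\Big(1+\frac{4\tau}{u\xi^2}\Big)\Big\}.$$

We record three elementary estimates. First, bounding the normal density by its maximum and using $\int_{\mathbb R}\log(1+y^{-2})\,dy=2\pi$ gives $E\log(1+c/\xi^2)\le\sqrt{2\pi c}$. Optimizing over $u$ gives
$$0\le\psi(\tau)\le3(2\pi\tau)^{1/3}.\tag{7}$$
Second, taking $u=1$ in (6) shows that, for a constant $c_\kappa>0$,
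$$\Lambda\ge c_\kappa\min\{\gamma,1/\beta\}.\tag{8}$$
Third, $E\log\xi^2=-C_E-\log2$, where $C_E$ is Euler's constant. Dropping the terms $b_i/\gamma$ in (6) gives $\Lambda\le c_*/\beta$, with $c_*$ as below. Taking $u=1$ and using dominated convergence gives the matching bound, so
$$\Lambda\sim\frac{c_*}{\beta}\quad\text{as }\tau\to\infty,\qquad c_*=\frac{\pi}{32\,e^{1+C_E}}\approx0.0203.\tag{9}$$

## 3 GAUSSIAN MIXTURES IN HIGH DIMENSIONS

### 3.1 A Lower Bound in Every Dimension

The difficulty is that the covariances are arbitrary. We handle it by applying (3) with a measure for which the variance of $g$ drops out.

**Lemma 1** Let $0<\varepsilon\le1/4$ and $\mu(dx)=\varepsilon x^{\varepsilon-1}dx$ on $(0,\infty)$. Every univariate normal density $g$ satisfies
$$\int g^\varepsilon\,d\mu\le e^{6\varepsilon^2}(\pi\varepsilon)^{-\varepsilon/2}\,\Gamma(1+\varepsilon/2).$$

*Proof.* For $c>0$,
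$$\int e^{-cx^2}\mu(dx)=\Gamma(1+\varepsilon/2)\,c^{-\varepsilon/2}.\tag{10}$$
Let $g$ have mean $\alpha$ and variance $\sigma^2$. Substituting $y=\sqrt\varepsilon\,x/\sigma$ and writing $t=\sqrt\varepsilon\,\alpha/\sigma$ gives
$$\int g^\varepsilon d\mu=(\pi\varepsilon)^{-\varepsilon/2}\,\Gamma(1+\varepsilon/2)\;e^{-t^2/2}Ee^{t\chi},$$
where $\chi>0$ has density proportional to $y^{\varepsilon-1}e^{-y^2/2}$. The claim is immediate for $t\le0$, so let $t>0$.

We have $E\chi^2=\varepsilon$. Since $\Gamma\ge0.88$ on $(0,\infty)$ and $\Gamma\le\sqrt\pi$ on $[1/2,1]$,
$$E\chi=\frac{\varepsilon\,\Gamma((1+\varepsilon)/2)}{\sqrt2\,\Gamma(1+\varepsilon/2)}\le1.43\,\varepsilon\le2\varepsilon E|\xi|.$$
The recursions $E\chi^{n+2}=(n+\varepsilon)E\chi^n$ and $E|\xi|^{n+2}=(n+1)E|\xi|^n$ then give $E\chi^n\le2\varepsilon E|\xi|^n$ for all $n\ge1$. Summing the exponential series and using $Ee^{t|\xi|}=2e^{t^2/2}\Phi(t)$, we obtain
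$$e^{-t^2/2}Ee^{t\chi}\le(1-2\varepsilon)e^{-t^2/2}+4\varepsilon\Phi(t).$$
With $v=\min\{t,1\}$, we have $e^{-t^2/2}\le1-3v^2/8$ and $2\Phi(t)\le1+v$. The right side is therefore at most $1-3v^2/16+2\varepsilon v\le1+16\varepsilon^2/3$. □

**Theorem 1** Under Assumption 1, for all $d\ge1$, $\gamma>0$ and $1\le k\le e^d$,
$$R_k\ \ge\ R_k^{\rm seq}\ \ge\ \Big(\Lambda\exp\{-11\sqrt\beta-3\kappa/\gamma\}\Big)^{d/2}.$$

*Proof.* Fix $0<\varepsilon\le1/4$ and a mixture $q$ of at most $k$ sequentially Gaussian densities. Define
$$w_i(x)=e^{-2x-b_ix^2/\gamma},\qquad\bar w(x)=\prod_iw_i(x_i),\qquad W_i=\frac{b_i}{\gamma}+\frac{2\varepsilon}{\xi^2}.$$
By (4), $w_i(x)^\varepsilon=Ee^{-\varepsilon W_ix^2}$ for $x\ge0$. Hence (10) and Jensen's inequality give
$$\zeta_i:=\int w_i^\varepsilon\,d\mu=\Gamma(1+\varepsilon/2)\,E(\varepsilon W_i)^{-\varepsilon/2}\ge\Gamma(1+\varepsilon/2)\,\varepsilon^{-\varepsilon/2}e^{-(\varepsilon/2)E\log W_i}.$$
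Let $G$ have independent coordinates with laws $w_i^\varepsilon\,d\mu/\zeta_i$. Then
$$E\big(q(G)/\bar w(G)\big)^\varepsilon=\int q^\varepsilon\,d\mu^{\otimes d}\Big/\prod_i\zeta_i.$$
By (3), Lemma 1 and Jensen's inequality,
$$E\log\frac{\bar w(G)}{q(G)}\ge L:=\frac d2\log\pi-\frac12\sum_iE\log W_i-\frac{\log k}{\varepsilon}-6\varepsilon d.\tag{11}$$
The same bound holds for every translate $q(\cdot+y)$.

The density of $G_i$ is proportional to a gamma density with shape $\varepsilon$ and rate $2\varepsilon$, multiplied by a decreasing function. Thus $h=EG$ has coordinates in $[0,1/2]$. For $y\ge0$,
$$\log w(G+y)=\log\bar w(G)-2|y|-\frac1\gamma\Big[(G+y)^\top B(G+y)-\sum_ib_iG_i^2\Big].\tag{12}$$
By independence, the expectation of the bracket is
$$(h+y)^\top B(h+y)-\sum_ib_ih_i^2\le\kappa\sum_i(y_i+1/2)^2.$$
Since $G+\mathbb R_+^d\subset\mathbb R_+^d$, Tonelli's theorem and Jensen's inequality give
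$$J(q)\ge\int_{y\ge0}E\,\frac{w(G+y)}{q(G+y)}\,dy\ge e^L\Big(\int_0^\infty e^{-2y-\kappa(y+1/2)^2/\gamma}dy\Big)^d\ge e^L\,2^{-d}e^{-5\kappa d/(4\gamma)}.$$
By (1), it follows that
$$R(q)^{2/d}\ge\frac\pi4\exp\Big\{-\frac{2\beta}{\varepsilon}-\frac1d\sum_iE\log W_i-12\varepsilon-\frac{3\kappa}{\gamma}\Big\}.$$
If $k=1$, let $\varepsilon\downarrow0$. Otherwise, given $u>0$, choose $\varepsilon=2\beta/(u+8\sqrt\beta)$. Then $\varepsilon\le\sqrt\beta/4\le1/4$, $2\varepsilon\le4\beta/u$, and $2\beta/\varepsilon+12\varepsilon\le u+11\sqrt\beta$. Taking the supremum over $u$ finishes the proof. □

The test vector $G$ indicates where the variance comes from. When $\varepsilon\gamma$ is at least of order one, about $\varepsilon d$ of its coordinates have size about $1/\varepsilon$, and most of the others are negligible. Such a sparse overshoot costs only $e^{-O(d)}$ in likelihood. A mixture with few components cannot anticipate which coordinates will be large, so it needs components that are wide in most directions.

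### 3.2 When Dimension and Rarity Grow Together

We now construct a mixture that attains $\Lambda$. It has two parts. The first is a defensive mixture that controls very large overshoots.

**Lemma 2** Suppose that $\gamma\ge1$, that $\log\gamma\le k\le e^d$, and that $k$ exceeds a sufficiently large universal constant. There is a mixture $q_0$ of at most $k/2$ centered Gaussians with diagonal covariances such that
$$\frac{w(x)}{q_0(x)}\le\big(C_\kappa\min\{\gamma,1/\beta\}\big)^{d/2}e^{-|x|}\qquad\text{for all }x\ge0,$$
where $C_\kappa$ depends only on $\kappa$.

*Proof.* The density $g_0$ of $N(0,\kappa\gamma I)$ satisfies $w/g_0\le(2\pi\kappa\gamma)^{d/2}e^{-2|x|}$. This settles the case $\gamma\le1/\beta$.

Otherwise, let $m=\lfloor\frac12\log k\rfloor$, so that $d/m\le3/\beta$. Partition the coordinates into $m$ blocks of size at most $2d/m$. Let $r_j=2^{2^j}$ for $0\le j\le\ell$, where $\ell$ is the first index with $r_\ell\ge\gamma$. Since $\log\gamma\le k$, we have $\ell=O(\log k)$.

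For each $j$ and each vector of positive integers $(n_1,\dots,n_m)$ with sum at most $2m$, take the centered diagonal Gaussian with variance $v_l=n_lr_jd/m$ on block $l$. Let $q_0$ be the uniform mixture of these densities and $g_0$. It has at most $1+(\ell+1)4^m\le k/2$ components, so each weight is at least $e^{-d}$.

Fix $x\ge0$ and put $r=|x|/d$. If $r>r_\ell$, then $\gamma\le e^r$, and so $w(x)/g_0(x)\le(2\pi\kappa)^{d/2}e^{-|x|}$. This suffices because $\beta\le1$.

If $r\le r_\ell$, take the first $j$ with $r\le r_j$. Then $r_j\le\max\{2,r^2\}\le2e^r$. Let $y_l$ be the sum of $x$ over block $l$, and choose $n_l=1+\lfloor my_l/(r_jd)\rfloor$. These integers have sum at most $2m$, and $v_l\ge y_l$. The corresponding component $g$, with covariance $V$, satisfies
$$x^\top V^{-1}x\le\sum_l\frac{y_l^2}{v_l}\le|x|,\qquad(\det V)^{1/d}\le\frac{\operatorname{tr}V}{d}\le\frac{4r_jd}{m}\le\frac{24e^r}{\beta}.$$
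Therefore $w(x)/g(x)\le(48\pi/\beta)^{d/2}e^{-|x|}$. □

The second part supplies the sharp constant. By (5), a diagonal quadratic form with Lévy weights is equally likely to be small at every point of a simplex.

**Lemma 3** For each $\eta\in(0,1/2)$ there are constants $A$ and $n_0$ with the following property. If $n\ge n_0$, $d\ge n_0\log n$ and $c_1,\dots,c_d\ge0$, then there is a set $\mathcal T\subset(0,A]^d$ of at most $n$ vectors such that:

(i) every $t\in\mathcal T$ satisfies $\frac1d\sum_i\log(c_i+t_i)\ge\frac1d\sum_iE\log(c_i+\xi^{-2})-2\eta$;

(ii) for every $x\ge0$, some $t\in\mathcal T$ satisfies $\sum_it_ix_i^2\le(1+\eta)^3|x|^2/(2\log n)$.

*Proof.* Choose $A\ge1$ so that $T=\min\{\xi^{-2},A\}$ satisfies $E\log(\xi^{-2}/T)\le\eta$. Then $E\log(c+T)\ge E\log(c+\xi^{-2})-\eta$ for every $c\ge0$.

Partition the coordinates into $M\le d$ blocks $I_l$ of size at most $2d/M$, with $M$ chosen below. Define a random vector by $t_i=T_l=\min\{\xi_l^{-2},A\}$ for $i\in I_l$. Let $\mathcal T$ consist of $n$ independent copies of this vector.

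For (i), consider the independent variables
$$F_l=\frac Md\sum_{i\in I_l}\log\frac{c_i+T_l}{c_i+1}.$$
They satisfy $|F_l|\le2|\log T_l|\le4\big|\log|\xi_l|\big|$, so $Ee^{|F_l|/8}$ is bounded by a universal constant. Bernstein's inequality for independent subexponential variables (Vershynin 2018, Theorem 2.8.1) gives a universal $c_0>0$ with
$$P\Big(\frac1M\sum_l(F_l-EF_l)<-\eta\Big)\le2e^{-c_0\eta^2M}.$$
Take $M=\lceil2\log n/(c_0\eta^2)\rceil$, which is at most $d$ if $n_0$ is large. By a union bound, (i) fails with probability at most $2/n$.

For (ii), we may assume $|x|=1$. Round each block sum of $x$ up to a multiple of $\eta/M$, obtaining $y\in\mathbb R_+^M$. Then $|y|\le1+\eta$ and $\sum_it_ix_i^2\le\sum_ly_l^2/\xi_l^2$. By (5), the last sum is at most $(1+\eta)^3/(2\log n)$ with probability at least
$$P\Big(\xi^2\ge\frac{2\log n}{1+\eta}\Big)=n^{-1/(1+\eta)+o(1)}\ge n^{-1+\eta/2}$$
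for large $n$. There are at most $(1+2M/\eta)^M$ possible vectors $y$. Thus (ii) fails with probability at most $(1+2M/\eta)^M\exp(-n^{\eta/2})$, which tends to zero. For large $n_0$, both properties hold with positive probability. □

**Theorem 2** Consider a sequence of problems satisfying Assumption 1, with $\gamma\to\infty$, $k\ge\log\gamma$ and $\log k=o(d)$. Suppose that either

(a) $B_{ij}\ge-\kappa/d$ for all $i\ne j$, or

(b) $\tau=\gamma\log k/d\to\infty$.

Then
$$R_k^{2/d}\sim(R_k^{\rm seq})^{2/d}\sim\Lambda.$$
In case (b), this equals $(c_*+o(1))\,d/\log k$. In both cases, the optimum is attained to this accuracy by mixtures whose components have diagonal covariances and are all centered at the dominating point.

*Proof.* The lower bound is Theorem 1. By (1), it remains to construct $q$ with $J(q)^{2/d}\le(1+o(1))\Lambda$. In case (b), replacing $B$ by $I/\kappa$ increases $w$ and, by (9), changes $\Lambda$ only by a factor $1+o(1)$. It therefore suffices to treat case (a).

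*The mixture.* Let $q_0$ be given by Lemma 2. For any $r>0$, we have $\int_{x\ge0,\,|x|>rd}e^{-|x|}dx\le2^de^{-rd/2}$. Hence (8) gives a constant $r_*$, depending only on $\kappa$, such that
$$\int_{x\ge0,\ |x|>r_*d}\frac{w}{q_0}\,dx\le\Lambda^{d/2}.\tag{13}$$
Fix $\eta\in(0,1/2)$. Below, constants in $O(\cdot)$ depend only on $\kappa$, and all estimates hold far enough along the sequence. Let $\mathcal U$ be the set of positive multiples of $\eta$ not exceeding $2r_*+\eta$. Put $n=\lfloor k/(2\,\#\mathcal U)\rfloor$, so that $n\to\infty$ and $\log n\sim\beta d=o(d)$.

For each $u\in\mathcal U$, apply Lemma 3 with $c_i=ub_i/(4\tau)$ to obtain $\mathcal T_u$. For $t\in\mathcal T_u$, define
$$g_{u,t}(x)=\prod_i\sqrt{\theta_i/\pi}\;e^{-\theta_ix_i^2},\qquad\theta_i=\frac{b_i}{\gamma}+\frac{4\beta t_i}{u}.$$
Property (i) and (6) give
$$\prod_i\sqrt{\pi/\theta_i}\le\big(4\Lambda e^{u+2\eta}\big)^{d/2}.\tag{14}$$
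Let $q$ give weight $1/2$ to $q_0$ and divide the rest equally among the $g_{u,t}$. It has at most $k$ components, and each $g_{u,t}$ has weight at least $1/k$.

*A pointwise bound.* Fix $x\ge0$ with $|x|\le r_*d$. By (a),
$$x^\top Bx\ge\sum_ib_ix_i^2-\kappa r_*^2d.\tag{15}$$
Let $H=\beta^{-1/2}$. Write $x=x'+x''$, where $x'$ keeps the coordinates that are at most $H$ and $x''$ keeps the others. Choose $u\in\mathcal U$ with $u-\eta\le2|x''|/d\le u$. Then choose $t\in\mathcal T_u$ by applying (ii) to $x''$. We have
$$\frac{4\beta}{u}\sum_it_i(x_i'')^2\le(1+\eta)^4\,\frac{2|x''|^2}{ud}\le|x''|+O(\eta d)$$
and
$$\frac{4\beta}{u}\sum_it_i(x_i')^2\le\frac{4\beta AH}{\eta}\,r_*d=o(d).$$
Combining these bounds with (14) and (15), and using $\gamma\to\infty$, gives
$$\log\frac{w(x)}{g_{u,t}(x)}\le\frac d2\log(4\Lambda)+\frac{ud}{2}-2|x|+|x''|+O(\eta d).$$
Now $ud/2\le|x''|+\eta d/2$ and $\eta|x''|=O(\eta d)$. Therefore
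$$\frac{w(x)}{q(x)}\le k\,(4\Lambda)^{d/2}e^{O(\eta d)}\,e^{-2|x'|-\eta|x''|}.$$

*Integration.* The last factor is a product over coordinates. Since $H\to\infty$, its integral over $\mathbb R_+^d$ is at most $(1/2+e^{-\eta H}/\eta)^d=2^{-d}e^{o(d)}$. Together with (13) and $k=e^{o(d)}$, this gives $J(q)\le\Lambda^{d/2}e^{O(\eta d)}$. Letting $\eta\downarrow0$ sufficiently slowly completes the proof. □

Theorem 2 can be inverted to give the number of components needed for a prescribed second moment.

**Corollary 1** Under Assumption 1, let $D\to\infty$ with $D=o(\gamma)$ and $D\log\log\gamma=o(d)$. The least $k$ with $R_k\le D^{d/2}$ satisfies $\log k\sim c_*d/D$.

*Proof.* Fix $\delta\in(0,1)$ and put $k_\pm=\lceil\exp\{(1\pm\delta)c_*d/D\}\rceil$. Both choices satisfy the hypotheses of Theorem 2(b), so $R_{k_\pm}^{2/d}\sim D/(1\pm\delta)$. The claim follows because $R_k$ is nonincreasing in $k$. □

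For instance, fix $\alpha\in(0,1)$ and suppose that $\gamma\to\infty$ with $\gamma^\alpha\log\log\gamma=o(d)$. Reducing the second moment to $\gamma^{\alpha d/2}$ then takes $\exp\{(c_*+o(1))d\gamma^{-\alpha}\}$ components.

Condition (a) holds whenever $\Sigma^{-1}$ has nonnegative entries. For the opposite sign pattern, which corresponds to positive dependence, we can also identify the optimum when $\tau\to0$.

**Proposition 1** Under Assumption 1, suppose that $B_{ij}\le0$ for all $i\ne j$. If $\gamma\to\infty$ and $\tau\to0$, then $R_k^{2/d}\sim\frac{\pi\gamma}{4}(\det B)^{-1/d}$.

*Proof.* The upper bound follows from (1) and (2).

For the lower bound, note that $I-B/\kappa$ has nonnegative entries and norm less than one. The binomial series then shows that $B^{-1/2}$ has nonnegative entries, with column sums $\delta_i\ge\kappa^{-1/2}$. Also $\sum_i\delta_i^2=\mathbf 1^\top B^{-1}\mathbf 1\le\kappa d$. The matrix $Q=B^{-1/2}\mathrm{diag}(\delta_i^{-1})$ maps $\mathbb R_+^d$ into itself, preserves $|\cdot|$ there, and satisfies $Q^\top BQ=\mathrm{diag}(\delta_i^{-2})$.

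Repeat the proof of Theorem 1 with $\delta_i^{-2}$ in place of $b_i$ and $QG+y$ in place of $G+y$. We apply (11) to $x\mapsto(\det Q)\,q(Qx+y)$, which is again a Gaussian mixture. The bracket in (12) becomes $2y^\top BQG+y^\top By$. Its expectation is at most
$$h^\top Q^\top BQh+2y^\top By\le\kappa d/4+2\kappa\sum_iy_i^2.$$
We obtain $R_k^{2/d}\ge(1-o(1))(\det Q)^{2/d}\Lambda'$, where $\Lambda'$ is (6) with $b_i=\delta_i^{-2}$. By concavity of the logarithm,
$$\Lambda'\ge\frac{\pi\gamma}{4}\Big(\prod_i\delta_i\Big)^{2/d}e^{-\psi(\kappa\tau)}.$$
Finally, $(\det Q)^2\prod_i\delta_i^2=1/\det B$, and $\psi(\kappa\tau)\to0$ by (7). □

When $\tau\to0$, we have $\Lambda\sim\frac{\pi\gamma}{4}(\prod_ib_i)^{-1/d}$. If $B$ is block diagonal and repeats a fixed $2\times2$ block with negative off-diagonal entries, this differs from the value in Proposition 1. So Theorem 2 would be false if both (a) and (b) were omitted.

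**Example 1** In the standard example, as $\gamma\to\infty$ with $k\ge\log\gamma$ and $\log k=o(d)$,
$$R_k^{2/d}\sim\frac{\pi\gamma}{4}\,e^{-\psi(\gamma\log k/d)}.$$
If $\log k=o(d/\gamma)$, the right side is asymptotic to $\pi\gamma/4$. By Theorem 1 and (2), that conclusion holds without the condition $k\ge\log\gamma$. On the other hand, $\psi(\tau)\ge\min\{1,E\log(1+4\tau/\xi^2)\}>0$ for every $\tau>0$. Thus mixing first gives a gain that is exponential in $d$ when $\log k$ is of order $d/\gamma$.

### 3.3 When Only the Dimension Grows

Bai, Dieker, and Lam (2023) also consider the standard example with $\gamma$ fixed. There the relative second moment of tilting grows exponentially in $d$, with a base that tends to $2$ as $\gamma\downarrow0$. We find the best base available to mixtures of subexponential size.

**Theorem 3** In the standard example, fix $\gamma>0$ and put $m=(\sqrt{\gamma^2+2\gamma}-\gamma)/2$. If $d\to\infty$ and $\log k=o(d)$, then both $R_k^{1/d}$ and $(R_k^{\rm seq})^{1/d}$ converge to
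$$\rho(\gamma)=\frac{m\,e^{1/2-m-\gamma}}{2\sqrt{\pi\gamma}\;\bar\Phi(\sqrt\gamma)^2}.$$
This value is attained by the single Gaussian $N(m\mathbf 1,\gamma I/2)$ in the overshoot coordinates.

*Proof.* Let $w_1(x)=e^{-2x-x^2/\gamma}$. For a univariate normal density $g$ and $1\le H\le\infty$, put $j_H(g)=\int_0^Hw_1/g\,dx$. Let $g_*$ be the density of $N(m,\gamma/2)$. Since $2m(\gamma+m)=\gamma$,
$$\frac{w_1(x)}{g_*(x)}=j_*\,\frac{e^{-x/m}}{m},\qquad j_*=\sqrt{\pi\gamma}\,m\,e^{1/2-m}.$$
As $z^{1/d}=\sqrt{2\pi\gamma}\,e^{\gamma/2}\bar\Phi(\sqrt\gamma)$, the proposal $g_*^{\otimes d}$ has $R^{1/d}=\rho(\gamma)$. It remains to show that $J(q)^{1/d}\ge j_*-o(1)$, uniformly over mixtures of at most $k$ sequentially Gaussian densities.

*One dimension.* If $j_\infty(g)<\infty$, the variance $\sigma^2$ of $g$ is at least $\gamma/2$. Let $Y$ be exponential with mean $m$. Then
$$-E\log g(Y)\ge\frac12\log(2\pi\sigma^2)+\frac{m^2}{2\sigma^2}\ge-E\log g_*(Y),$$
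because the middle expression increases in $\sigma^2$ for $\sigma^2\ge m^2$, and $m^2<\gamma/2$. By Jensen's inequality, $j_\infty(g)=j_*E[g_*(Y)/g(Y)]\ge j_*$.

*Truncation.* Identify $g$ with its mean and variance in $\Theta=\mathbb R\times(0,\infty)$. For finite $H$,
$$\int_0^H\sqrt g\,dx\to0\quad\text{as }g\text{ leaves every compact subset of }\Theta.\tag{16}$$
Indeed, the integral is at most $\min\{(8\pi\sigma^2)^{1/4},H(2\pi\sigma^2)^{-1/4}\}$. It also tends to zero if the mean diverges while $\sigma$ stays in a compact subset of $(0,\infty)$.

Since $\int_0^1g^{-1}\ge(\int_0^1\sqrt g)^{-2}$, the sublevel sets of $j_1$ are compact. Hence, for finite $H$, the function $j_H$ has a minimizer $g_H$, and all these minimizers lie in the compact set $\{j_1\le j_*\}$. The values $j_H(g_H)$ are nondecreasing in $H$ and at most $j_*$. Fatou's lemma along a convergent subsequence, together with the one-dimensional bound, shows that they tend to $j_*$.

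*Tensorization.* Fix a finite $H$, and let $\nu$ be the probability density $w_1/(j_H(g_H)\,g_H)$ on $[0,H]$. The first-order conditions at $g_H$ say that $\nu$ and $g_H$ have the same mean and variance. Hence $g_H$ maximizes $E_\nu\log g$ over normal densities.

The continuous functions $F_\varepsilon(g)=(E_\nu g^\varepsilon)^{1/\varepsilon}$ decrease to the continuous function $\exp(E_\nu\log g)$ as $\varepsilon\downarrow0$. Because $\nu$ is bounded, (16) shows that they vanish at infinity in $\Theta$ when $\varepsilon\le1/2$. Dini's theorem on the one-point compactification gives
$$\log\sup_gF_\varepsilon(g)\to E_\nu\log g_H.$$
For $G\sim\nu^{\otimes d}$, Jensen's inequality and (3) give
$$\frac1d\log J(q)\ge E_\nu\log\frac{w_1}{\nu}-\frac1dE\log q(G)\ge\log j_H(g_H)+E_\nu\log g_H-\log\sup_gF_\varepsilon(g)-\frac\beta\varepsilon.$$
Let $d\to\infty$, then $\varepsilon\downarrow0$, and finally $H\to\infty$. □

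As $\gamma\downarrow0$, we have $\rho(\gamma)\to\sqrt{2e/\pi}\approx1.315$. So the limiting base $2$ for tilting can be lowered to $\sqrt{2e/\pi}$, and no subexponential mixture of Gaussian or sequentially Gaussian densities lowers it further.

## 4 CONCLUSION AND DISCUSSION

The curse of dimensionality found by Bai, Dieker, and Lam (2023) persists after optimizing over Gaussian mixtures. In their standard example, as $\gamma\to\infty$, halving the variance achieves everything that $\exp(o(d/\gamma))$ components can achieve, up to a factor $e^{o(d)}$. For larger subexponential mixtures with $k\ge\log\gamma$, the function $\psi$ gives the exact gain on this scale. That gain comes entirely from randomizing the coordinate variances. Different means, correlations and state dependence add nothing to it.

These results concern the Gaussian family and the variance criterion. They do not show that orthant probabilities are hard to estimate, since truncated normals give zero variance for independent coordinates. A large variance also need not imply a comparably large sample size for accuracy in probability (Chatterjee and Diaconis 2018; Bai et al. 2021).

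Three questions remain open. The first is the transition profile for a general precision matrix, which by Proposition 1 must involve more than the diagonal of $B$. The second is the exact exponent when $\log k$ is proportional to $d$. The third is whether adaptive fitting can find near-optimal mixtures, given that the sparse overshoots behind the lower bound are themselves seldom sampled.
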